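\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\epsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\optr}{\mathrm{OPT}_{\mathrm{Rec}}}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Enc}{Enc}

\title{The Approximation Threshold of Competitive Recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By chasing a positive body and rounding, Bhattacharya, Buchbinder, Levin and Saranurak maintain an $O(\log n)$-approximate set cover with polylogarithmic \emph{competitive recourse}: on every update sequence, their solution changes at most polylogarithmically more often than the best offline sequence of optimal covers. We ask whether an algorithm with unlimited computation can avoid the loss in approximation.

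We show that it cannot, and we determine the leading constant. Approximation $(1+\eps)\ln n$ is compatible with polylogarithmic competitive recourse. Approximation $(1-\eps)\ln n$ forces competitive recourse $n^{\Omega(1/\log\log n)}$ with at most $n$ sets, and $n^{\Omega(1)}$ with quasipolynomially many sets. The lower bounds are unconditional and hold for randomized algorithms against an oblivious adversary. They are based on locally decodable codes and do not use the PCP theorem.

The same method shows that $1-1/e$ is the threshold for chasing submodular objectives, and that the threshold for set cover of frequency $f$ lies between $f-1$ and $f$. An $\Omega(\log n)$ approximation is necessary even with unit costs and no deletions.
\end{abstract}

\section{Introduction}

In \emph{dynamic set cover}, the elements of a set system are activated and deactivated one at a time, and an algorithm keeps a cheap cover of the active ones. Its \emph{recourse} is the total number of sets that it adds or removes. It has \emph{$\rho$-competitive recourse} if, on each update sequence, this number is at most $\rho$ times the least recourse with which an offline algorithm can keep an optimal cover.

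Bhattacharya, Buchbinder, Levin and Saranurak~\cite{BBLS23} gave a general way to obtain such guarantees. One writes a packing-covering relaxation, follows its feasible region with their algorithm for chasing positive bodies, and rounds online. With $n$ elements, each in at most $f$ sets, this gives approximation $O(\log n)$ with $O(\log n\log f)$-competitive recourse, or approximation $O(f)$ with $O(f\log f)$-competitive recourse.

The chasing step loses only a factor $1+\eps$ in cost. The rest is lost in rounding. For a polynomial-time algorithm this loss is expected, but recourse places no restriction on computation. Indeed, for \emph{absolute} recourse, which counts changes per update, computation removes the loss. With unit costs, an exponential-time algorithm is $O(1)$-approximate with $O(1)$ changes per update~\cite[Theorem~1.3]{GKKP17}, and periodic recomputation is $(1+\eps)$-approximate with $O(1/\eps)$ amortized changes (see~\cite{SU23}). This suggests the following question.
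\begin{quote}
Can an algorithm with unlimited computation keep polylogarithmic competitive recourse and approximate better than chasing and rounding does?
\end{quote}
We show that for set cover it cannot even improve the leading constant.

\subsection{Our Results}

All our lower bounds apply to randomized algorithms that have unlimited time, know the set system in advance, and guarantee their approximation only in expectation. The adversary is oblivious. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1)$. For every sufficiently large $n$, there are set systems with at most $n$ elements on which every $(1-\eps)\ln n$-approximate algorithm has competitive recourse
\begin{enumerate}
\item $n^{\Omega_\eps(1/\log\log n)}$, for a system with at most $n$ sets;
\item $n^{\Omega_\eps(1)}$, for a system with at most $n^{\ln n}$ sets.
\end{enumerate}
\end{theorem}

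In these instances the fractional and integral optima coincide at all times, so it does not matter which is the benchmark. A small adjustment of the rounding in~\cite{BBLS23}, given in Appendix~\ref{app:upper}, shows that the constant is right.

\begin{theorem}\label{thm:upper}
For $\eps\in(0,1]$ and $n,f\ge2$, there is a randomized $(1+\eps)(1+\ln n)$-approximate algorithm with $O_\eps(\log n\log f)$-competitive recourse. There is also a deterministic $(1+\eps)f$-approximate algorithm with $O_\eps(f\log f)$-competitive recourse.
\end{theorem}

Thus, on systems with at most $n^{\ln n}$ sets, the competitive recourse jumps from $O_\eps(\log^3n)$ to a power of $n$ as the approximation ratio crosses $\ln n$.

\paragraph{Unit Costs.}
Theorem~\ref{thm:main} uses both costs and deletions. If we give up the leading constant, neither is needed to rule out polylogarithmic competitive recourse.

\begin{theorem}\label{thm:unit}
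For every sufficiently large $n$ and every $1\le\alpha\le(\ln n)/30$, there is a unit-cost system with at most $n$ elements and $n$ sets on which every $\alpha$-approximate algorithm has competitive recourse at least
\[
\max\left\{(\log n)^{\Omega(\log\log n/\log\log\log n)},\ n^{\Omega(1/(\alpha+\log\log n))}\right\},
\]
even if no element is ever deactivated.
\end{theorem}

This separates the two notions of recourse. With unit costs, constant absolute recourse permits approximation $1+\eps$, while polylogarithmic competitive recourse requires approximation $\Omega(\log n)$.

\paragraph{Further Thresholds.}
Buchbinder, Naor and Wajc~\cite{BNW25} used positive body chasing to maximize a changing monotone submodular function under a partition constraint. On a ground set of size $m$, they obtain approximation $1-1/e-\eps$ with $O_\eps(\log m)$-competitive recourse. They note that $1-1/e$ is optimal when time or oracle access is limited. We show that the recourse guarantee alone forces it.

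\begin{theorem}\label{thm:submod}
Fix $\eps\in(0,1/e)$. Every $(1-1/e+\eps)$-approximate algorithm for chasing submodular objectives under a partition constraint has competitive recourse $m^{\Omega_\eps(1/\log\log m)}$, even for explicitly given coverage functions.
\end{theorem}

The second guarantee of Theorem~\ref{thm:upper} is also optimal, up to an additive one.

\begin{theorem}\label{thm:freq}
Fix integers $f\ge3$ and $C\ge1$, and fix $\eps\in(0,1)$. For every sufficiently large $n$, there is a system of frequency at most $f$, with at most $n$ elements and $n$ sets, on which every $(f-1-\eps)$-approximate algorithm has competitive recourse $\Omega(\log^Cn)$.
\end{theorem}

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Problem} & \textbf{Achievable ratio} & \textbf{Unachievable ratio}\\
\hline
Set cover & $(1+\eps)\ln n$ \ (Thm.~\ref{thm:upper}) & $(1-\eps)\ln n$ \ (Thm.~\ref{thm:main})\\
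Set cover, unit costs & $(1+\eps)\ln n$ \ (Thm.~\ref{thm:upper}) & $(\ln n)/30$ \ (Thm.~\ref{thm:unit})\\
Set cover, fixed frequency $f\ge3$ & $(1+\eps)f$ \ (Thm.~\ref{thm:upper}) & $f-1-\eps$ \ (Thm.~\ref{thm:freq})\\
Submodular objectives & $1-1/e-\eps$ \ \cite{BNW25} & $1-1/e+\eps$ \ (Thm.~\ref{thm:submod})\\
\hline
\end{tabular}
\caption{Approximation with polylogarithmic competitive recourse, for fixed $\eps$ and large instances.}
\end{table}

We leave three cases open: the leading constant for unit costs, an $n^{\Omega(1)}$ bound with polynomially many sets, and the gap between $f-1$ and $f$. In particular, we prove nothing for vertex cover in graphs.

\subsection{Connections to Previous Work}

\paragraph{Competitive Recourse.}
The approach of~\cite{BBLS23} has been extended to clustering~\cite{BLY25}, submodular objectives~\cite{BNW25} and contention resolution~\cite{FKLS26}. For covering and coverage problems against an oblivious adversary, the earlier unconditional lower bounds on competitive recourse that we know of are logarithmic (e.g.\ \cite[Observation~1.2]{BNW25}). They do not distinguish between approximation ratios on the two sides of the thresholds above. Polynomial bounds were known for deterministic algorithms and adaptive adversaries~\cite{BNW25,FKLS26}, and for chasing positive bodies with polynomially small resource augmentation~\cite{BBLS23}. For worst-case absolute recourse, D\"utting et al.~\cite{DFL25} found information-theoretic thresholds for insertion-only submodular maximization under a cardinality constraint. These are $2/3$ in general and $3/4$ for coverage functions, both above $1-1/e$.

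\paragraph{Sensitivity.}
The closest work in method concerns \emph{sensitivity}, the distance between the outputs of an algorithm on neighboring inputs. Fleming and Yoshida~\cite{FY24} adapted a PCP construction to prove unconditional sensitivity lower bounds for approximation algorithms. Fleming, Hopkins and Yoshida~\cite{FHY26} extended them to low-soundness label cover and to set cover. Yoshida and Zhang~\cite{YZ26} obtained such bounds from locally testable codes. These results concern algorithms whose output distribution depends only on the current input. A dynamic algorithm may use its entire history, so they do not apply here.

\paragraph{Hardness of Approximation.}
The constants $\ln n$, $1-1/e$ and $f-1$ are familiar from conditional hardness results~\cite{Fei98,DS14,DGKR05}, and we borrow the gadgets behind them. These are the partition systems of Lund and Yannakakis~\cite{LY94} and Feige~\cite{Fei98}, and the layered long-code construction of Dinur, Guruswami, Khot and Regev~\cite{DGKR05}. Our warmup uses the standard linear-algebraic integrality gap for set cover (see~\cite{Vaz01}). Our contribution is the online game that takes the place of the PCP to which these gadgets are usually attached.

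\subsection{Techniques and Overview}

An algorithm with unlimited time can always find a solution consistent with everything it has seen. To force large recourse, the adversary must repeatedly invalidate a large part of that solution, while revealing so little that the offline solution stays hidden. Locally decodable codes do this. The offline solution is a random codeword, and each round discloses one message symbol. This symbol imposes constraints on many disjoint parts of the codeword, and a solution chosen before the disclosure violates many of them. Section~\ref{sec:warmup} turns this into Theorem~\ref{thm:unit}.

The sharp constant needs another idea. In Feige's gadget, $\kappa$ parties each name a short list of values, and a cover cheaper than $(1-\eps)\ln n$ times the optimum exists only if two lists intersect. But our algorithm can make any parties agree if it updates them together, by choosing a codeword consistent with the past.

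We therefore give each party its own time scale. Party $j$ is replaced every $R^j$ rounds and is stored in $R^j$ copies, each of cost $R^{-j}$. All parties then contribute equally to the cost, and equally to the offline recourse. Each replacement comes with a fresh message symbol, and a list-recovery argument shows that an unchanged slower party rarely agrees with the new one. The algorithm must therefore update a slow party at the pace of a faster one, which costs a factor $R$. We isolate this argument as a \emph{list game} in Section~\ref{sec:game} and use it for Theorems~\ref{thm:main}, \ref{thm:submod} and~\ref{thm:freq}.

\section{Preliminaries}\label{sec:prelim}

\textbf{The Model.} A set system has $n$ elements and a family of sets with positive costs. Initially no element is active, and each update activates or deactivates one. Let $\opt^t$ be the least cost of a cover of the elements active after update $t$. An algorithm \emph{holds} a cover $\mathcal S^t$ of these elements, with $\mathcal S^0=\emptyset$. Its recourse is $\sum_t|\mathcal S^t\oplus\mathcal S^{t-1}|$. For an update sequence $\sigma$, let $\optr(\sigma)$ be the least recourse of a sequence of optimal covers. The algorithm is \emph{$\alpha$-approximate} if $\E[\cost(\mathcal S^t)]\le\alpha\opt^t$ for all $\sigma$ and $t$. It has \emph{$\rho$-competitive recourse} if its expected recourse is at most $\rho\,\optr(\sigma)$ for all $\sigma$.

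We always draw $\sigma$ at random, independently of the algorithm's coins. We bound $\optr(\sigma)$ from above for every outcome, and the expected online recourse from below. The ratio of the two bounds is a lower bound on $\rho$.

Our set cover sequences have $O(n)$ updates, and our arguments never use the algorithm's initial solution. We may therefore deactivate all elements and repeat with fresh randomness. Consequently the bounds survive an additive term that depends only on the set system. They also survive an additive $1/n$ per update, which is the kind of term allowed in~\cite{BBLS23}.

\textbf{A Hidden Polynomial.} We use a form of the usual decoding of polynomials along lines~\cite{BF90}. Let $\F$ be a field whose size $q$ is a power of two. Let $r\ge1$ and $1\le d<q$, and put
\begin{equation}\label{eq:D}
P=\F^{r+1},\qquad k=q^r,\qquad D=\binom{r+d}{d}\ge\max\left\{(1+d/r)^r,\ (r/d)^d\right\}.
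\end{equation}
Let $\phi$ be a uniformly random member of the $D$-dimensional space of homogeneous polynomials of degree $d$ on $P$. Since $d<q$, only the zero polynomial of this space vanishes on all of $P$. Point evaluations therefore span the dual space, and we fix $D$ points whose evaluations form a basis. We call these points \emph{directions}. They are nonzero, and the values of $\phi$ at the directions are independent and uniform.

For a direction $u$, the cosets of $\F u$ partition $P$ into $k$ \emph{$u$-lines}. A \emph{label} of a $u$-line $\ell$ is a function $g:\ell\to\F$ such that $\tau\mapsto g(p+\tau u)$ is a polynomial of degree at most $d$, where $p\in\ell$. Its coefficient of $\tau^d$ does not depend on $p$, and we denote it by $\tp(g)$. A line has $q^{d+1}$ labels, and two distinct labels agree in at most $d$ points. By homogeneity, the restriction $\phi|_\ell$ is a label with
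\begin{equation}\label{eq:top}
\tp(\phi|_\ell)=\phi(u)\qquad\text{for every $u$-line $\ell$.}
\end{equation}
So the single value $\phi(u)$ constrains $\phi$ on each of $k$ disjoint lines.

\section{Lower Bounds for Dynamic Set Cover}

\subsection{Warmup: an $\Omega(\log n)$ threshold with unit costs}\label{sec:warmup}

Let $\K$ be a finite field of characteristic two. A \emph{$(Q,D,N)$-code} is a linear map $\Enc:\K^D\to\K^N$ with the following property. For each $i\in[D]$, there are at least $N/Q$ pairwise disjoint \emph{recovery sets} $A\subseteq[N]$, each with coefficients $(\lambda_p)_{p\in A}$ such that
\begin{equation}\label{eq:decode}
z_i=\sum_{p\in A}\lambda_p\Enc(z)_p\qquad\text{for all }z.
\end{equation}

\begin{lemma}[From codes to recourse]\label{lem:code}
Given a $(Q,D,N)$-code over $\K$ and $\alpha\ge1$, there is a unit-cost system with at most $4^{\alpha Q+1}|\K|DN$ elements, and at most as many sets, on which every $\alpha$-approximate algorithm has competitive recourse at least $D/(4Q)$. No deactivations are needed.
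\end{lemma}

\begin{proof}
Let $\Sigma=\K^s$, where $s$ is least such that $|\Sigma|\ge2^{2\alpha Q+1}$. Applying $\Enc$ to each of the $s$ components gives a map $\Sigma^D\to\Sigma^N$ that still satisfies~\eqref{eq:decode}. There is a set $(p,a)$ for each $p\in[N]$ and $a\in\Sigma$. The elements are of two kinds.
\begin{itemize}
\item For each $p\in[N]$ there is an \emph{anchor}, which lies in the sets $(p,a)$, $a\in\Sigma$.
\item For each $i$, each recovery set $A$ for $i$, and each nonzero $\F_2$-linear map $\omega:\Sigma\to\F_2$, there is a \emph{test} $(i,A,\omega)$. It lies in the sets $(p,a)$ with $p\in A$ and $\omega(\lambda_pa)=1$.
\end{itemize}
The numbers of elements and of sets are at most $2DN|\Sigma|\le4^{\alpha Q+1}|\K|DN$.

The adversary draws $z\in\Sigma^D$ uniformly and activates the anchors. Then, in round $i=1,\dots,D$, it activates all tests $(i,A,\omega)$ with $\omega(z_i)=1$. The offline algorithm buys $(p,\Enc(z)_p)$ when anchor $p$ arrives. Applying $\omega$ to~\eqref{eq:decode} shows that it covers every activated test. It is always optimal because no set contains two anchors. Hence $\optr\le N$.

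Just before round $i$, the online algorithm holds at most $\alpha N$ sets in expectation. Call a recovery set $A$ for $i$ \emph{light} if at most $2\alpha Q$ of the held sets $(p,a)$ have $p\in A$. By disjointness, the expected number of light recovery sets is at least $N/Q-N/(2Q)=N/(2Q)$.

For a light $A$, the vectors $\lambda_pa$ of these held sets span at most $|\Sigma|/2$ vectors over $\F_2$. The symbol $z_i$ is independent of the algorithm's current state, so it lies outside this span with probability at least $1/2$. In that case some $\omega$ vanishes on the span and has $\omega(z_i)=1$. To cover $(i,A,\omega)$, the algorithm must add a set $(p,a)$ with $p\in A$. Thus each of the $D$ rounds has expected recourse at least $N/(4Q)$.
\end{proof}

We apply the lemma to the polynomial code of Section~\ref{sec:prelim} and to the following code.

\begin{fact}[Efremenko~\cite{Efr12}]\label{fact:efr}
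Over a fixed finite field of characteristic two, there are linear codes of every dimension $D$ and length $N=\exp(\exp(O(\sqrt{\log D\log\log D})))$ with a perfectly smooth three-query linear decoder. That is, for each $i$ there is a random triple of positions, each of them uniform in $[N]$, such that $z_i$ is always a linear combination of the three corresponding codeword symbols, with coefficients independent of $z$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:unit}]
As in~\cite{KT00}, take a maximal family of disjoint triples in the support of the decoder for $i$. If it has $M$ triples, their union meets every triple in the support. Hence $1\le3\cdot3M/N$, and Fact~\ref{fact:efr} gives a $(9,D,N)$-code. Choose $D$ as large as possible with $N\le n^{1/4}$. Then
\[
\log D=\Omega\bigl((\log\log n)^2/\log\log\log n\bigr).
\]
Since $D\le N$ and $4^{9\alpha}\le n^{0.42}$, the system of Lemma~\ref{lem:code} has size at most $n$ for large $n$. This gives the first bound.

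For the second, take $r=d=q/2$ in Section~\ref{sec:prelim}, and encode the values of $\phi$ at the directions by the table of $\phi$. The top coefficient of a label is a linear function of its values. By~\eqref{eq:top}, this is a $(q,D,qk)$-code, and $D\ge2^{q/2}$. The resulting system has size $2^{O(q(\alpha+\log q))}$, so we can take $q=\Theta(\log n/(\alpha+\log\log n))$. The lower bound $2^{q/2}/(4q)$ is $2^{\Omega(q)}$ once $q$ exceeds an absolute constant. If no such $q$ is available, the first bound is the larger one.
\end{proof}

\subsection{Analysis Framework: the List Game}\label{sec:game}

Fix integers $\kappa,R\ge2$ with $R^\kappa\le D$. The game has $T=R^{\kappa-1}$ rounds and $\kappa$ \emph{layers}, numbered $0,\dots,\kappa-1$. Layer $j$ divides the rounds into consecutive \emph{epochs} of length $R^j$. There are at most $2T\le D$ epochs in all, so we can assign each epoch $I$ its own direction $u_I$. The \emph{secret} $v_I=\phi(u_I)$ is disclosed when $I$ begins. The secrets are independent and uniform.

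A \emph{variable} of layer $j$ is a triple $X=(I,c,\ell)$, where $I$ is an epoch of that layer, $c\in[R^j]$ is a copy number, and $\ell$ is a $u_I$-line. It is \emph{live} during $I$. Layer $j$ has $R^jk$ live variables in each round, and $Tk$ variables overall.

At the end of each round, a player assigns to each live variable $(I,c,\ell)$ a possibly empty \emph{list} of labels $g$ of $\ell$, all with $\tp(g)=v_I$. The lists may depend on the disclosed secrets and on private randomness. A variable is \emph{revised} in round $t$ if it is live in rounds $t-1$ and $t$, and its two lists differ.

A \emph{probe} is a tuple $(p,c_0,\dots,c_{\kappa-1})$ with $p\in P$ and $c_j\in[R^j]$. In a given round, it \emph{selects} from each layer $j$ the live variable that has copy number $c_j$ and whose line contains $p$. Write $G_j$ for the list of this variable. Given a parameter $L$, we say that the probe \emph{matches} if
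\[
|G_i|\le L\quad\text{and}\quad g(p)=g'(p)\qquad\text{for some }i<j,\ g\in G_i,\ g'\in G_j.
\]
Probabilities below are over $\phi$, the player's randomness, and an independent uniform probe.

\begin{lemma}[Matches force revisions]\label{lem:game}
Let $\gamma\in(0,1]$, $L\ge1$ and $\delta=\gamma/(4\kappa^2)$. Assume that
\begin{equation}\label{eq:cond}
R\ge1/\delta\qquad\text{and}\qquad q\ge3d(L/\delta)^3.
\end{equation}
Suppose that in every round, $\E|G_j|\le L$ for all $j$, and the probe matches with probability at least $\gamma$. Then the expected total number of revisions is at least $\gamma RTk/\kappa^2$.
\end{lemma}

By comparison, a player who knew $\phi$ could give each of the $\kappa Tk$ variables the list $\{\phi|_\ell\}$, match every probe, and never revise. We first derive the main theorem from the lemma, and prove the lemma in Section~\ref{sec:gameproof}.

\subsection{The Sharp Constant: a $(1-\eps)\ln n$ threshold}\label{sec:sharp}

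We need a partition system in the sense of Feige~\cite{Fei98}. We include the short proof.

\begin{lemma}\label{lem:partition}
For every integer $L\ge1$, there is a nonempty family $\mathcal W$ of at most $\lceil2L\ln(\kappa q)\,e^{L/(\kappa-1)}\rceil$ maps $\omega:\F\to\{0,\dots,\kappa-1\}$ with the following property. For every collection of at most $L$ pairs $(a,j)$ with distinct values $a\in\F$, some $\omega\in\mathcal W$ has $\omega(a)\ne j$ for all these pairs.
\end{lemma}

\begin{proof}
A uniformly random map works for a given collection with probability at least $(1-1/\kappa)^L\ge e^{-L/(\kappa-1)}$. The stated number of independent maps all fail with probability at most $(\kappa q)^{-2L}$. There are at most $(\kappa q)^L$ nonempty collections, so a union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h=1$ for part~(1), and $h=\lfloor\ln n\rfloor$ for part~(2). Let $q$ be a power of two in $[\ln^6n,2\ln^6n)$, and set
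\[
\kappa=\lceil8/\eps\rceil,\quad
L=\lceil(1-\eps/2)\kappa\ln n\rceil,\quad
r=\left\lfloor\frac{\eps\ln n}{4\kappa\ln q}\right\rfloor,\quad
d=hr,\quad
R=\lfloor(1+h)^{r/\kappa}\rfloor.
\]
Then $k\le n^{\eps/(4\kappa)}$, and $R^\kappa\le(1+h)^r\le\min\{D,k\}$ by~\eqref{eq:D}. Take $\gamma=\eps/2$. Since $dL^3=O_\eps(\ln^5n)$ and $R\to\infty$, condition~\eqref{eq:cond} holds for large $n$. Let $\mathcal W$ be the family of Lemma~\ref{lem:partition}.

\textbf{The set system.} For each variable $X$ of layer $j$ and each label $g$ of its line, there is a set $(X,g)$ of cost $R^{-j}$. There are again two kinds of elements.
\begin{itemize}
\item Each variable $X$ has an \emph{anchor}, which lies in all the sets $(X,g)$.
\item There is a \emph{test} for each choice of a round $t$, a vector $(v_0,\dots,v_{\kappa-1})\in\F^\kappa$, a probe with point $p$, and a map $\omega\in\mathcal W$. Let $X_0,\dots,X_{\kappa-1}$ be the variables that the probe selects in round $t$. The test lies in the sets $(X_j,g)$ such that
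\[
\tp(g)=v_j\qquad\text{and}\qquad\omega(g(p))=j.
\]
\end{itemize}
This system does not depend on $\phi$. Since $1/(\kappa-1)\le\eps/7$, we have $L/(\kappa-1)\le(1-\eps/3)\ln n+1$. So $|\mathcal W|\le n^{1-\eps/3+o(1)}$, and the number of tests is
\[
T\cdot q^\kappa\cdot qk\,R^{\kappa(\kappa-1)/2}\cdot|\mathcal W|
\le q^{\kappa+1}k^\kappa|\mathcal W|
\le n^{1-\eps/12+o(1)}.
\]
There are $\kappa Tk\le\kappa k^2$ anchors. For large $n$ there are thus at most $n$ elements, and the number of sets is $\kappa Tk\,q^{d+1}\le\kappa q\,k^{h+2}\le n^h$.

\textbf{The updates.} In round $t$, the adversary first deactivates the previous round's tests. It then deactivates the anchors of variables that are no longer live, and activates those of the newly live variables. Finally, it activates the tests of round $t$ whose vector $(v_j)$ consists of the secrets of the current epochs. Each step follows a fixed order. The updates through round $t$ therefore depend only on the secrets disclosed by then.

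\textbf{Offline recourse.} The offline algorithm holds $(X,\phi|_\ell)$ exactly while the anchor of $X=(I,c,\ell)$ is active. By~\eqref{eq:top}, an active test is covered by its selected variable in layer $j=\omega(\phi(p))$. Every set contains exactly one anchor, and all sets containing a given anchor have the same cost. So this cover is always optimal, even among fractional covers. Hence $\optr\le2\kappa Tk$, and the optimal cost at the end of each round is $\kappa k$.

\textbf{Online recourse.} A $(1-\eps)\ln n$-approximate algorithm defines a player. The list of a live variable $X=(I,c,\ell)$ consists of the labels $g$ with $\tp(g)=v_I$ for which the algorithm holds $(X,g)$. The probe selects each live variable of layer $j$ with probability $R^{-j}/k$. Thus $\E\sum_j|G_j|$ is at most $1/k$ times the expected cost, which gives
\[
\E\sum_j|G_j|\le(1-\eps)\kappa\ln n\le(1-\eps/2)L.
\]
By Markov's inequality, $\sum_j|G_j|\le L$ with probability at least $\eps/2$.

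We claim that the probe matches whenever $\sum_j|G_j|\le L$. Otherwise, the collection of pairs $\{(g(p),j):0\le j<\kappa,\ g\in G_j\}$ has at most $L$ members, with distinct first coordinates. Lemma~\ref{lem:partition} gives a map $\omega\in\mathcal W$ with $\omega(g(p))\ne j$ for all $j$ and all $g\in G_j$. The active test for this probe and this $\omega$ is then uncovered, a contradiction.

Lemma~\ref{lem:game} now applies. A revision of $X$ in a round requires adding or removing some set $(X,g)$ in that round, so the recourse is at least the number of revisions. The competitive recourse is therefore at least
\[
\frac{\gamma RTk/\kappa^2}{2\kappa Tk}=\frac{\eps R}{4\kappa^3}
=n^{\Omega_\eps(\ln(1+h)/\ln\ln n)}.
\]
The two choices of $h$ give the two parts of the theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:game}}\label{sec:gameproof}

We first show that values chosen before a secret is disclosed rarely agree with labels chosen afterwards. The counting step is a standard Johnson-type bound.

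\begin{lemma}[Old lists rarely match]\label{lem:stale}
Let $L\ge1$, $\delta\in(0,1]$ and $q\ge3d(L/\delta)^3$. Fix a direction $u$, and let $v$ be uniform in $\F$. Let $(B(p))_{p\in P}$ be a random family of subsets of $\F$ that is independent of $v$. For each $u$-line $\ell$, let $G(\ell)$ be a random list of at most $L$ labels with top coefficient $v$; these lists may depend on $B$ and $v$. Let $p\in P$ be uniform and independent of all of these, and let $\ell$ be its $u$-line. If $\E|B(p)|\le L$, then
\[
\Pr\bigl[g(p)\in B(p)\text{ for some }g\in G(\ell)\bigr]\le3\delta.
\]
\end{lemma}

\begin{proof}
Put $\eta=\delta/L$ and $M=\lceil2/\eta^2\rceil\le3/\eta^2$, so that $Md\le\eta q$. Choose $\ell$ first and then $p\in\ell$. Let
\[
\Gamma=\{(p',a):p'\in\ell,\ a\in B(p')\}.
\]
Since $\E|\Gamma|\le Lq$, we have $|\Gamma|>q/\eta$ with probability at most $\delta$.

Call a label of $\ell$ \emph{popular} if its graph has at least $\eta q$ points in $\Gamma$. If there are $M$ popular labels, then by inclusion-exclusion
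\[
|\Gamma|\ge M\eta q-\binom M2d>\frac{M\eta q}{2}\ge\frac q\eta.
\]
So when $|\Gamma|\le q/\eta$, there are fewer than $M$ popular labels. They are determined by $\ell$ and $B$, which are independent of $v$. Hence the probability that $|\Gamma|\le q/\eta$ and some popular label has top coefficient $v$ is at most $M/q\le\delta$.

In the remaining case, no label of $G(\ell)$ is popular. Then at most $L\eta q=\delta q$ points $p\in\ell$ have $g(p)\in B(p)$ for some $g\in G(\ell)$. Adding the three bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Let $\Delta$ be the expected number of revisions. Choose the round $t$ uniformly as well, and fix layers $i<j$. Let $I$ be the epoch of layer $i$ that contains $t$, and let $X$ be the selected variable of layer $j$. A match between layers $i$ and $j$ falls into one of three cases.

\textbf{Case 1: $I$ begins in the same round as the epoch of $X$.} This has probability $R^{i-j}\le\delta$.

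\textbf{Case 2: $X$ is revised in some round of $I$.} The pair $(I,X)$ is uniform among $(T/R^i)\cdot R^jk\ge RTk$ possibilities, and is independent of the play. Each revision accounts for at most one such pair. So this case has probability at most $\Delta/(RTk)$.

\textbf{Case 3: neither of these holds.} Fix any $t$ outside Case~1, and let $t_0$ be the round just before $I$. The same variables of layer $j$ are live in rounds $t_0$ and $t$. For each point $p'$, take the one with copy number $c_j$ whose line contains $p'$. Let $B(p')$ be the set of values at $p'$ of the labels in its list at round $t_0$.

The family $B$ depends only on $c_j$, the player's randomness, and the secrets disclosed by round $t_0$. It is therefore independent of $v_I$. The hypothesis for round $t_0$ gives $\E|B(p)|\le L$. Let $G(\ell)$ be the list of $(I,c_i,\ell)$ at round $t$, replaced by the empty list if it has more than $L$ labels. Outside Case~2, the list of $X$ has not changed since round $t_0$, so a match implies the event of Lemma~\ref{lem:stale}. Thus a match in Case~3 has probability at most $3\delta$.

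Summing over the pairs $i<j$ gives
\[
\gamma\le\frac{\kappa^2}{2}\left(4\delta+\frac{\Delta}{RTk}\right)
=\frac\gamma2+\frac{\kappa^2\Delta}{2RTk},
\]
and so $\Delta\ge\gamma RTk/\kappa^2$.
\end{proof}

\section{Further Thresholds}

We now attach two other gadgets to the list game.

\subsection{Chasing Submodular Objectives}

In the model of~\cite{BNW25}, a ground set and a partition constraint are fixed. Step $t$ reveals the available items, a monotone submodular function $F_t$, and an attainable target $V_t$. An $\alpha$-approximate algorithm outputs a feasible set $S_t$ of available items with $\E[F_t(S_t)]\ge\alpha V_t$. Its recourse is compared with that of the best offline sequence that meets every target.

\begin{proof}[Proof of Theorem~\ref{thm:submod}]
Choose $\kappa\ge2$ with $(1-1/\kappa)^\kappa\ge1/e-\eps/2$. Let $L=1$ and $\gamma=\eps/2$. For large $r$, take $d=r$, $R=\lfloor2^{r/\kappa}\rfloor$, and a power of two $q=\Theta_\eps(r)$ that satisfies~\eqref{eq:cond}. Then $R^\kappa\le D$ by~\eqref{eq:D}.

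The items are the pairs $(X,g)$ of a variable and a label of its line. There are $\kappa Tkq^{d+1}=2^{O_\eps(r\log r)}$ of them, so we can take $r=\Omega_\eps(\log m/\log\log m)$. A set is feasible if it contains at most one item for each variable. In round $t$, the item $(X,g)$ is available if $X$ is live and $\tp(g)$ is the secret of its epoch.

Draw a uniform probe, which selects $X_0,\dots,X_{\kappa-1}$ in round $t$, and a uniform map $\omega:\F\to\{0,\dots,\kappa-1\}$. Define
\[
F_t(S)=\Pr\bigl[\omega(g(p))=j\text{ for some $j$ and some }(X_j,g)\in S\bigr],\qquad V_t=1.
\]
Up to scaling, $F_t$ is a coverage function on a universe of size $2^{O_\eps(r\log r)}$. Holding $(X,\phi|_\ell)$ for every live variable achieves value $1$, with total recourse at most $2\kappa Tk$.

An online algorithm defines a player whose lists have at most one label. If a probe does not match, the values $g(p)$ in its lists are distinct. The probability over $\omega$ is then at most $1-(1-1/\kappa)^\kappa\le1-1/e+\eps/2$. So for a $(1-1/e+\eps)$-approximate algorithm, the probe matches with probability at least $\eps/2$ in every round. By Lemma~\ref{lem:game}, the competitive recourse is at least $\eps R/(4\kappa^3)=m^{\Omega_\eps(1/\log\log m)}$.
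\end{proof}

\subsection{Set Cover with Bounded Frequency}

Here we use the gadget of~\cite{DGKR05}, and follow their way of decoding it. Put
\[
s=f-1,\qquad\theta=\frac{\eps}{s(s+4)},\qquad\pi=1-\frac1s-\theta.
\]
For a finite set $\Sigma$, let $\mu$ be the distribution on subsets of $\Sigma$ that includes each member independently with probability $\pi$. In the following statements, the $s$ members of a family need not be distinct.

\begin{fact}\label{fact:intersect}
There is an integer $b=b(s,\theta)$ such that, for every finite $\Sigma$ and every $\mathcal U\subseteq2^\Sigma$:
\begin{enumerate}
\item If every $s$ members of $\mathcal U$ have a common element, then $\mu(\mathcal U)\le\pi$ \cite{FT03}.
\item If $\mu(\mathcal U)\ge\theta$, then some $s$ members of $\mathcal U$ have fewer than $b$ common elements \cite[Lemma~2.5 of the arXiv version]{DGKR05}.
\end{enumerate}
\end{fact}

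Suppose $\mu(\mathcal U)\ge\theta$. A \emph{small transversal} of $\mathcal U$ is a set of size less than $b$ that meets every member of $\mathcal U$. If there are $\nu$ pairwise disjoint small transversals, then $\theta\le(1-(1-\pi)^b)^\nu$, so $\nu\le(1-\pi)^{-b}\ln(1/\theta)$. Fix an intersection $J(\mathcal U)$ as in part~(2), and a maximal disjoint family of small transversals. The \emph{core} of $\mathcal U$ is the union of $J(\mathcal U)$ and these transversals. By maximality, the core meets every small transversal. Its size is at most
\[
L=b\left(1+(1-\pi)^{-b}\ln(1/\theta)\right),
\]
which does not depend on $\Sigma$.

\begin{proof}[Proof of Theorem~\ref{thm:freq}]
Let $\kappa=\lceil1/\theta\rceil$, $\gamma=2\theta$ and $d=C\kappa$. Fix a power of two $q$ as required by~\eqref{eq:cond}. All of these are constants, and asymptotic notation in this proof may depend on them. For large $r$, let $R=\lfloor(r/d)^C\rfloor$. Then \eqref{eq:cond} holds, and $R^\kappa\le D$ by~\eqref{eq:D}.

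\textbf{Blocks.} The gadget requires a symbol in one layer to determine symbols in the higher layers, so we group lines into subspaces. The \emph{ancestors} of an epoch $I$ of layer $j$ are $I$ itself and the epochs of higher layers that contain it. Let $V_I$ be the span of their directions.

A \emph{block} is a tuple $Y=(I,c,A,\vec v)$, where $c\in[R^j]$, the set $A$ is a coset of $V_I$, and $\vec v$ assigns a value in $\F$ to each ancestor of $I$. Its alphabet $\Sigma_Y$ consists of the functions $\psi:A\to\F$ such that, for every ancestor $I'$, the restriction of $\psi$ to each $u_{I'}$-line in $A$ is a label with top coefficient $\vec v(I')$. These alphabets have constant size. The block is \emph{live} during $I$ if $\vec v$ consists of the true secrets. In that case $\phi|_A\in\Sigma_Y$.

A block $Y'=(I',c',A',\vec v\,')$ is \emph{above} $Y$ if $I'$ is an ancestor of $I$ in a higher layer, $A'\subseteq A$, and $\vec v$ extends $\vec v\,'$. Restriction to $A'$ then maps $\Sigma_Y$ into $\Sigma_{Y'}$.

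\textbf{The set system.} Give the block $Y$ the weight $w_Y=|A|/(R^j|P|)$. The live blocks of each layer have total weight $1$. For each $H\subseteq\Sigma_Y$, there is a set $(Y,H)$ of cost $w_Y\mu(H)$. The elements are as follows.
\begin{itemize}
\item For all $H_1,\dots,H_s\subseteq\Sigma_Y$ with empty intersection, an \emph{inner element} lies in exactly the sets $(Y,H_1),\dots,(Y,H_s)$.
\item Let $Y'$ be above $Y$. For all $H_1,\dots,H_s\subseteq\Sigma_Y$ and $H'\subseteq\Sigma_{Y'}$ such that no $\psi\in H_1\cap\dots\cap H_s$ has $\psi|_{A'}\in H'$, a \emph{cross element} lies in exactly the sets $(Y,H_1),\dots,(Y,H_s)$ and $(Y',H')$.
\end{itemize}
The frequency is at most $s+1=f$.

\textbf{The updates.} In each round, the adversary first deactivates all active cross elements. Next, one block at a time, it deactivates the inner elements of the blocks that are no longer live and activates those of the newly live blocks. Finally, it activates the cross elements between live blocks. As before, each step follows a fixed order.

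There are $O(Tk)$ blocks. The numbers of elements, sets and updates are therefore $O(T^3k^2)=2^{O(r)}$. We take $r=\Theta(\log n)$ so that all three are at most $n$.

\textbf{Offline recourse.} In a live block, the offline algorithm holds the sets $(Y,H)$ with $\phi|_A\notin H$. These cover its inner elements and all cross elements between live blocks, at cost $(1-\pi)w_Y$ per block. By Fact~\ref{fact:intersect}(1), the inner elements alone require this cost, so the cover is optimal. While a block is only partly active, no cross element is active, and the offline algorithm re-solves that block optimally after each update. This takes $O(1)$ recourse per block. Hence $\optr=O(Tk)$, and the optimal cost at the end of each round is $(1/s+\theta)\kappa$.

\textbf{Online recourse.} Fix an $(s-\eps)$-approximate algorithm. At the end of a round, let $\mathcal U_Y$ be the family of those $H$ for which it does \emph{not} hold $(Y,H)$. Call $Y$ \emph{open} if $\mu(\mathcal U_Y)\ge\theta$. Each live variable $(I,c,\ell)$ belongs to the unique live block $Y=(I,c,A,\vec v)$ with $\ell\subseteq A$. If $Y$ is open, the list of the variable consists of the restrictions to $\ell$ of the core of $\mathcal U_Y$. Otherwise the list is empty. This defines a player whose lists have at most $L$ labels.

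Let $Y_0,\dots,Y_{\kappa-1}$ be the blocks of the variables that a probe selects. Each live block $Y$ occurs with probability $w_Y$, so
\[
\E\sum_j\mu(\mathcal U_{Y_j})\ge\kappa-(s-\eps)(1/s+\theta)\kappa\ge4\theta\kappa.
\]
The sum never exceeds $\kappa$. If at most one of the blocks is open, it is at most $1+\theta\kappa\le2\theta\kappa$. So with probability at least $2\theta$, two blocks $Y_i$ and $Y_j$ with $i<j$ are open.

Suppose that this happens. The block $Y_j$ is above $Y_i$, and its coset $A'$ contains $p$. The restrictions to $A'$ of the functions in $J(\mathcal U_{Y_i})$ form a set that meets every $H'\in\mathcal U_{Y_j}$, since otherwise a cross element is uncovered. This set is thus a small transversal of $\mathcal U_{Y_j}$, so it meets the core of $\mathcal U_{Y_j}$. The two cores therefore contain functions that agree at $p$, and the probe matches.

By Lemma~\ref{lem:game}, there are $\Omega(RTk)$ revisions in expectation. A revision requires a change among the held sets of the variable's block, and at most $q^{\kappa-1}=O(1)$ variables belong to a block. The competitive recourse is therefore $\Omega(R)=\Omega(\log^Cn)$.
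\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $\eta=\eps/3$. Apply~\cite[Theorem~1.1]{BBLS23} to the covering constraints of the active elements and the packing constraint $\cost(x)\le\opt^t$, restarting from zero whenever no element is active. That theorem gives a deterministic online sequence of fractional covers $x^t$ with
\[
\cost(x^t)\le(1+\eta)\opt^t,\qquad
\sum_t\|x^t-x^{t-1}\|_1=O\bigl(\eta^{-1}\log(f/\eta)\bigr)\cdot\optr.
\]
Note that $(1+\eta)/(1-\eta)\le1+\eps$. We use the two rounding schemes of~\cite{BBLS23} with tuned constants. In the first we also add a random threshold, which removes the additive term from the recourse.

\textbf{Randomized rounding.} Let $\lambda=(\ln n)/(1-\eta)$. At the start, draw an exponential variable $Z_S$ of mean one for each set, and draw $\zeta$ uniformly from $[1-\eta,1]$, all independently. Given $x$, let $\mathcal R(x)=\{S:Z_S\le\lambda x_S\}$, and write $x(a)=\sum_{S\ni a}x_S$ for an element $a$. An element, active or not, is \emph{exposed} if $x(a)\ge\zeta$ and $\mathcal R(x)$ does not cover it. The algorithm holds $\mathcal R(x)$, together with a fixed cheapest set containing each exposed element. This covers all active elements.

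Only elements with $x(a)\ge1-\eta$ can be exposed. Such an element is missed by $\mathcal R(x)$ with probability $e^{-\lambda x(a)}\le1/n$, and its cheapest set costs at most $\cost(x)/(1-\eta)$. The expected cost is therefore at most $(1+\ln n)\cost(x)/(1-\eta)$.

For the recourse, it suffices by symmetry and the triangle inequality to consider raising one coordinate by $\xi$, which takes $x$ to $x'$. The family $\mathcal R$ changes with probability at most $\lambda\xi$. An element becomes exposed only if $x(a)<\zeta\le x'(a)$ and $\mathcal R(x')$ misses it. This has probability at most $\xi/(\eta n)$. It stops being exposed only if $x(a)\ge1-\eta$ and it is covered by $\mathcal R(x')$ but not by $\mathcal R(x)$. This has probability at most $e^{-\lambda x(a)}-e^{-\lambda x'(a)}\le\lambda\xi/n$. Summing over the elements, the expected recourse is at most $2\lambda+1/\eta$ times the fractional movement.

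\textbf{Deterministic rounding.} Add $S$ when $x_S\ge1/f$, and remove it when $x_S\le(1-\eta)/f$. This keeps a cover of cost at most $f\cost(x)/(1-\eta)$. Before each addition or removal of $S$, the coordinate $x_S$ has moved by at least $\eta/f$ since the previous one, or since the start. So the recourse is at most $f/\eta$ times the fractional movement. \qed

\end{document}
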